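# Minimax Rates for Factor-Augmented Sparse Quantile Regression with Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the best achievable estimation rate in a quantile regression on latent factors and sparse idiosyncratic components. With $T$ strongly mixing observations, $p$ predictors, sparsity $s$ and factor strength $p^\alpha$, the minimax rate is

$$\sqrt{\frac{s\log(ep/s)}{T}}+\sqrt{\frac{s}{p^{\alpha}}}+\frac{s\,p^{1-2\alpha}}{T},$$

up to constants in the first two terms and logarithms in the third. A polynomial-time estimator attains it, with $p$ allowed to grow exponentially in a power of $T$. This removes the dependence term and the polynomial growth restriction from the main theorem of Wang (2025). It also corrects that theorem: the second term arises from a failure of identification under heteroskedasticity and cannot be replaced by $\sqrt s/p^{\alpha}$. Under an additional condition on the heteroskedasticity and the idiosyncratic covariance, the second term improves to $s/p^\alpha$, which is optimal up to a logarithm.

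**Keywords:** Quantile regression, weak factors, minimax rate, partial identification, strong mixing

**JEL Classification:** C13, C22, C38, C55

## 1 Introduction

Forecasts of tail risk are often built from panels with hundreds of series. A few latent factors explain most of the comovement in such a panel, while a few series-specific shocks may move the quantiles of the target. Wang (2025) models both channels by making the conditional quantile linear in $r$ factors and in $s$ out of $p$ idiosyncratic components. The sample consists of $T$ strongly mixing observations, and the factors have strength $p^\alpha$ with $0<\alpha\le1$.

The main theorem of that paper concerns principal components followed by $\ell_1$-penalized quantile regression. It states an error bound of order

$$\sqrt s\left\{\sqrt{\frac{\log T}{T}}+\frac1{p^\alpha}+\frac{(p+\log T)^{1+1/r_\alpha}}{p^\alpha T}\right\},\tag{1}$$

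where $r_\alpha$ governs the decay of the mixing coefficients. It requires $p\asymp T^{r_p}$ with $r_p<r_\alpha\wedge(1+1/r_\alpha-\alpha)^{-1}$. Under geometric mixing ($r_\alpha=1$) this excludes $p\ge T$, even when the factors are strong.

This paper shows that the minimax rate in the same model is

$$\sqrt{\frac{s\log(ep/s)}{T}}+\sqrt{\frac{s}{p^{\alpha}}}+\frac{s\,p^{1-2\alpha}}{T},\tag{2}$$

up to logarithmic factors in the last term only. The first term is the rate with observed regressors. The second is a cost that remains when the loadings are known. The third is the cost of learning the loadings.

Three conclusions follow. First, temporal dependence has no polynomial cost, and for $\alpha>1/2$ the third term can be dropped. Second, the coefficients can be estimated far outside the range of (1): for fixed $s$, it suffices that $p^{1-2\alpha}$ be smaller than $T$ by logarithmic factors. Third, the term $p^{-\alpha}$ in (1) is not valid in general. We construct two models that generate exactly the same data but whose coefficients differ by order $\sqrt{s/p^\alpha}$. We also give a condition under which the order $p^{-\alpha}$ is attainable.

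Methodologically, we change both steps of the estimator. The factors are extracted from a cross product of two subsamples. The coefficients are then computed by $\ell_1$-penalized gradient steps on a smoothed check loss, each on a new block of dates. This requires no restricted eigenvalue property of the sample, and no restriction on $s$ beyond the error bound being small.

### 1.1 Related Literature

The results connect to four lines of work.

The first is factor-augmented sparse regression, developed for the mean by Kneip and Sarda (2011) and Fan, Lou, and Yu (2024). Besides Wang (2025), the closest result for quantiles is that of Wei, Tang, Guo, Hao, and Shi (2025). For independent data and $\alpha=1$, they obtain the rate $s^{3/2}(\log p\log T/T)^{1/2}$ when $s^5\log p\log T=o(T)$. For $\alpha=1$ and $p\ge T$, we obtain $\{s\log(ep/s)/T\}^{1/2}$ whenever this quantity is small, and allow dependence. To our knowledge, the rate (2) and the lower bounds for its last two terms are new.

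The second concerns hidden confounding. Ćevid, Bühlmann, and Meinshausen (2020) study linear models. Wang and Shah (2025) obtain oracle rates for nonlinear conditional means with a known link, for factor strength at least of order $p^{5/6}\vee p(\log p/T)^{1/6}$. In a quantile model the error density is unknown and may depend on the factors, which is the source of the second term of (2).

The third is measurement error. Chesher (2017) gives small-variance approximations for quantile regression, in which the bias is proportional to the variance of the measurement error. The last term of (2) is of this kind. Its lower bound uses oscillating alternatives from deconvolution (Carroll and Hall, 1988; Fan, 1991), adapted here to unknown high-dimensional loadings.

Finally, the estimator combines known devices. The cross data matrix is due to Yata and Aoshima (2010), and estimating factors by a separately chosen projection follows Fan and Liao (2022). Convolution smoothing is studied by Fernandes, Guerre, and Horta (2021) and Tan, Wang, and Zhou (2022). Decreasing penalties appear in Xiao and Zhang (2013). Multistage sparse estimation on new observations appears in Agarwal, Negahban, and Wainwright (2012) and, for dependent data, in Fort, Juditsky, and Liang (2026). The additional tool developed here is Proposition B.1, which separates successive blocks under strong mixing alone.

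### 1.2 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|Z\|_{L_q}=(\mathbb E|Z|^q)^{1/q}$. A vector is $k$-sparse if its number of nonzero entries, $\|\cdot\|_0$, is at most $k$. For a vector or matrix $D$, let $\|D\|_{(k)}$ be the largest norm of a submatrix formed by at most $k$ rows. Thus $\|D\|_{(js)}\le\sqrt j\|D\|_{(s)}$ for integers $j\ge1$, and $\|D'x\|\le\|D\|_{(k)}\|x\|$ for $k$-sparse $x$. We set

$$d=p+r+1,\quad \Lambda=p^\alpha,\quad L=\log(pT),\quad \ell=\lceil L^{3/r_\alpha}\rceil,\quad \sigma^2=\frac1\Lambda+\frac{\ell p}{T\Lambda^2}.$$

Positive constants $c,C$ may change between lines. Unless indicated, they depend only on the fixed quantities $(M,r,\tau,r_\alpha,\eta)$ introduced below. Throughout, $T$ exceeds a constant of this kind.

### 1.3 Outline

Section 2 describes the model and the estimator. Section 3 gives the upper and lower bounds, and Section 4 concludes. The supporting results are proved in Appendices A and B.

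## 2 Methodology

### 2.1 The Model

Fix $\tau\in(0,1)$. We observe $(Y_t,X_t)$ for $t=1,\dots,T$, where

$$X_t=Bf_t+u_t,\qquad Y_t=\mu_0+u_t'\theta_0+f_t'\gamma_0+\varepsilon_t,\qquad \mathbb P(\varepsilon_t\le0\mid f_t,u_t)=\tau .\tag{3}$$

The factors $f_t\in\mathbb R^r$ and idiosyncratic components $u_t\in\mathbb R^p$ are latent. The loading matrix $B$ is unknown, and $r$ is fixed and known. Write $\nu_t=(1,u_t',f_t')'$ and $\phi_0=(\mu_0,\theta_0',\gamma_0')'$. Any $x\in\mathbb R^d$ is partitioned in the same way as $(x_\mu,x_\theta,x_\gamma)$.

### 2.2 The Estimator

The inputs are a sparsity bound $1\le s\le p$, a target accuracy $\varrho\ge T^{-1/2}$, and constants $R_0,c_1,c_2,c_3,C_*$. They are specified in Section 3.2. Define

$$R_k=R_0(1-c_2)^k,\qquad h_k=\sqrt{c_3R_{k-1}},\qquad \lambda_k=\frac{c_2R_{k-1}}{\sqrt s},$$

and let $K$ be the largest integer with $R_K\ge C_*\varrho$. Then $K\le C\log T$.

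Reserve the first $\lfloor T/4\rfloor$ dates for Step 1. After them, for $k=0,\dots,K$, leave a gap of $n_k$ dates and take the next $n_k$ dates as block $k$, where

$$n_0=\lfloor T/8\rfloor,\qquad n_k=\left\lfloor \frac{T}{8(K-k+1)^2}\right\rfloor\quad(k\ge1).$$

The blocks fit in the sample because $1/2+\pi^2/24<1$, and each $n_k\ge\sqrt T$. Let $\mathbb E_k$ denote the average over block $k$.

**Step 1: Projection.** Put $m=\lfloor T/(8\ell)\rfloor$. Let $\mathbf X_1$ have rows $X_\ell',X_{2\ell}',\dots,X_{m\ell}'$, and let $\mathbf X_2$ have rows $X_{(m+1)\ell}',\dots,X_{2m\ell}'$. Collect the $r$ leading left singular vectors of $\mathbf X_1\mathbf X_2'$ in $V$, and set $W=\mathbf X_1'V/\sqrt m$.

**Step 2: Regressors.** With $\widehat S=\mathbb E_0[W'X_tX_t'W]$, define for all $t$

$$\widehat f_t=\widehat S^{-1/2}W'X_t,\qquad \widehat B=\mathbb E_0[X_t\widehat f_t'],\qquad \widehat u_t=X_t-\widehat B\widehat f_t,\qquad \widehat\nu_t=(1,\widehat u_t',\widehat f_t')' .$$

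Use a generalized inverse if $\widehat S$ is singular. Let $\phi^{(0)}$ have zero slopes and an intercept $\mu^{(0)}$ equal to the sample $\tau$-quantile of $Y_t$ on block 0.

**Step 3: Coefficients.** Let $\zeta$ have density $\frac3{8\pi}\{\sin(x/4)/(x/4)\}^4$, and define the smoothed quantile score $\psi(x)=\tau-\mathbb P(\zeta\le-x)$. For $k=1,\dots,K$, compute

$$S_k=\mathbb E_k\left[\psi\left(\frac{Y_t-\widehat\nu_t'\phi^{(k-1)}}{h_k}\right)\widehat\nu_t\right],$$

$$\phi^{(k)}=\arg\min_x\left\{\tfrac12\|x-\phi^{(k-1)}-c_1S_k\|^2+\lambda_k\|x_\theta\|_1\right\}.\tag{4}$$

The estimator is $\widehat\phi=(\widehat\mu,\widehat\theta',\widehat\gamma')'=\phi^{(K)}$.

Update (4) soft-thresholds the idiosyncratic coefficients and leaves the others unpenalized. The variable $\zeta$ is symmetric, has finite variance, and has a characteristic function supported on $[-1,1]$. Fourier inversion therefore gives

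$$\sup_x|\psi^{(j)}(x)|\le1\qquad\text{for every } j\ge0.\tag{5}$$

## 3 Theory

### 3.1 Estimating the Factor Model

The assumptions involve a fixed constant $M\ge1$.

**A.1 (Orthogonality).** *The process $(Y_t,f_t,u_t)$ is strictly stationary, with $\mathbb Ef_t=0$, $\mathbb Eu_t=0$ and $\mathbb Eu_tf_t'=0$.*

**A.2 (Tail).** *For all $v\in\mathbb R^d$ and $q\ge1$, $\|v'\nu_t\|_{L_q}\le M\sqrt q\,\|v\|$.*

**A.3 (Dependence).** *The strong mixing coefficient of $(Y_t,f_t,u_t)$ at lag $l$ is at most $\exp(-l^{r_\alpha}/M)$, where $r_\alpha>0$.*

**A.4 (Factor Loadings).** *We have $\mathbb Ef_tf_t'=I_r$ and $\max_{i,j}|B_{ij}|\le M$. The eigenvalues of $B'B$ lie in $[\Lambda/M,M\Lambda]$.*

**A.5 (Idiosyncratic Component).** *The eigenvalues of $\Sigma_u=\mathbb Eu_tu_t'$ lie in $[1/M,M]$.*

These are the conditions of Wang (2025), with sub-Gaussianity understood in the usual sense of one-dimensional projections. We have made explicit two conditions used in the proofs there: joint stationarity and the lower eigenvalue bound in A.5.

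**A.6 (Number of Predictors).** *We have $\log p\le T^{\iota/10}$, where $\iota=r_\alpha/(1+r_\alpha)$.*

A.6 permits every polynomial growth rate of $p$. From now on, fix $\eta\ge1$.

**Proposition 1.** *Suppose A.1–A.6 hold and $\sigma\le c$. Let $D$ be a nonrandom matrix with $p$ columns and at most $2d$ rows, each of norm at most one. With probability at least $1-T^{-\eta}/8$, the matrix $B'W$ is invertible and $\Omega=W(B'W)^{-1}$ satisfies*

$$\|\Omega\|\le C\sigma,\qquad \|D\Omega\|_{(s)}\le \frac{C(\|DB\|_{(s)}+\sqrt s)}{\Lambda}.$$

Since $\Omega'X_t=f_t+\Omega'u_t$, the first inequality bounds the size of the factor error. The second controls its correlation with prespecified variables, and does not involve $p/T$. This is why the error from learning the loadings enters the final rate only through its square.

### 3.2 Estimating the Coefficients

The target of estimation is $\widetilde\phi=(\mu_0,\theta_0',(H\gamma_0)')'$, where $H=\widehat S^{-1/2}W'B$ is the approximate rotation associated with $\widehat f_t$.

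**A.7 (Smoothness).** *Given $\nu_t$, the error $\varepsilon_t$ has a continuously differentiable density $g_t$ with $g_t(0)\ge1/M$, $g_t\le M$ and $|g_t'|\le M$.*

**A.8 (Parameters).** *We have $\|\theta_0\|_0\le s$, $\|\theta_0\|\le M$ and $\|\gamma_0\|\le M$.*

Both conditions are also imposed by Wang (2025). They allow heteroskedasticity and require no moments of $\varepsilon_t$. Let $\mathcal P$ be the class of models (3) satisfying A.1–A.8.

The first-order effect of factor error depends on the matrix $A=\mathbb E[g_t(0)\nu_tu_t']$, which satisfies $\|A\|\le M^2$. Let $\chi$ be any number such that

$$\|AB\|_{(s)}\vee\|\Sigma_uB\|_{(s)}\le\chi .\tag{6}$$

The choice $\chi=C\sqrt\Lambda$ is valid throughout $\mathcal P$. The following optional condition allows $\chi=C\sqrt s$.

**A.9 (Diffuse Interactions).** *The entries of $AB$ and $\Sigma_uB$ are bounded in absolute value by $M$.*

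For example, A.9 holds with a suitable constant if $g_t(0)$ is nonrandom and the absolute row sums of $\Sigma_u$ are bounded. Let $\mathcal P_0\subset\mathcal P$ be the subclass satisfying A.9.

#### 3.2.1 Main Results

**Theorem 1.** *Suppose A.1–A.8 and (6) hold. For $T^{-\eta}\le\beta\le1/2$, set*

$$\varrho=\sqrt{\frac{s\log\{ep/(s\beta)\}}{T}}+\frac{\sqrt s\,\chi}{p^\alpha}+\frac{s}{p^\alpha}+\frac{\ell\,s\,p^{1-2\alpha}}{T}.\tag{7}$$

*There are tuning constants, depending only on $(M,r,\tau,r_\alpha,\eta)$, such that if $\varrho\le c$, then with probability at least $1-\beta$,*

$$\|\widehat\phi-\widetilde\phi\|\le C\varrho,\qquad \|H'H-I_r\|\le C\varrho,\qquad \|\widehat\theta\|_0\le Cs .$$

The two middle terms of (7) are of order $\sqrt{s/p^\alpha}$ on $\mathcal P$ and $s/p^\alpha$ on $\mathcal P_0$. When $\varrho>c$, the estimator $\widehat\theta=0$ has error at most $M$. Hence the accuracy $C(1\wedge\varrho)$ is always attainable for $\theta_0$.

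The lower bounds concern $\theta_0$ alone, so they do not depend on the choice of rotation.

**Theorem 2.** *Suppose A.6 holds, and $M$ and $p$ exceed constants depending on $(r,\tau)$. Every estimator $\check\theta$ satisfies*

$$\sup_{\mathcal P}\mathbb P\left(\|\check\theta-\theta_0\|\ge c\underline\varrho\right)\ge\frac13,\qquad \sup_{\mathcal P_0}\mathbb P\left(\|\check\theta-\theta_0\|\ge c\underline\varrho_0\right)\ge\frac13,$$

*where*

$$\underline\varrho_0=\left\{1\wedge\sqrt{\frac{s\log(ep/s)}T}\right\}+\frac1{\log T}\left\{1\wedge\left(\frac s{p^\alpha}+\frac{sp^{1-2\alpha}}T\right)\right\},\qquad \underline\varrho=\underline\varrho_0+\left\{1\wedge\sqrt{\frac s{p^\alpha}}\right\}.$$

*These bounds hold even for independent observations with $\Sigma_u=I_p$.*

Define the minimax error as the infimum of the radii within which some estimator recovers $\theta_0$ with probability at least $3/4$, uniformly over the class.

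**Corollary 1.** *Under the conditions of Theorem 2, suppose that $\ell p^{1-\alpha}\le T$ or that $\alpha>1/2$. The minimax error over $\mathcal P$ is, up to constants that may also depend on $\alpha$,*

$$1\wedge\left\{\sqrt{\frac{s\log(ep/s)}T}+\sqrt{\frac s{p^\alpha}}\right\}.$$

*Proof.* Take $\beta=1/4$. If $\ell p^{1-\alpha}\le T$, the last term of (7) is at most $s/p^\alpha$. This includes every $p\le\sqrt T$, since A.6 gives $\ell\le CT^{3/10}$. If $p>\sqrt T$ and $\alpha>1/2$, then $\ell p^{1-2\alpha}\le C$, so the last term is at most $Cs/T$. Apply Theorems 1 and 2. □

The first case of Corollary 1 contains the entire growth range of Wang (2025). For a direct comparison, fix $s$ and let $p\asymp T^{r_p}$. The table gives the exponent $a$ in the rate $T^{-a}$, ignoring logarithms.

| Result | Exponent | Range of $r_p$ |
|---|---|---|
| Stated bound (1) | $\min\{\frac12,\ \alpha r_p,\ 1-(1+\frac1{r_\alpha}-\alpha)r_p\}$ | $r_p<r_\alpha\wedge(1+\frac1{r_\alpha}-\alpha)^{-1}$ |
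| Minimax over $\mathcal P$ | $\min\{\frac12,\ \frac{\alpha r_p}2,\ 1-(1-2\alpha)r_p\}\vee0$ | all $r_p>0$ |
| Minimax over $\mathcal P_0$ | $\min\{\frac12,\ \alpha r_p,\ 1-(1-2\alpha)r_p\}\vee0$ | all $r_p>0$ |

With $\alpha=r_\alpha=1$ and $r_p=0.9$, the rate improves from $T^{-0.1}$ to $T^{-0.45}$, and to $T^{-0.5}$ under A.9. With $\alpha=0.4$ and $r_\alpha=1$, the range of polynomial convergence widens from $r_p<0.625$ to $r_p<5$ and cannot be widened further.

**Remark (Validity of (1)).** Take $r=s=\alpha=r_\alpha=1$ and $p=\lfloor\sqrt T\rfloor$. Then (1) is $O(\sqrt{\log T/T})$. Lemma 5 gives two models with the same observable distribution whose coefficients differ by order $T^{-1/4}$. Both satisfy the assumptions of Wang (2025) with common constants; the curvature condition there follows from A.2, A.5 and A.7. Thus no estimator satisfies (1) under those assumptions alone. Proposition 1(i) of that paper asserts a factor error of order $p^{-1}$ in this example, whereas the standard deviation of $f_t$ given the predictors is $(1+p)^{-1/2}$.

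The proof of Theorem 1 shows that each update reduces an error bound by a fixed fraction. Lemma 1 expresses the estimated regressors as linear functions of $\nu_t$ and constructs a coefficient vector $\phi^*$ close to $\widetilde\phi$. Lemma 2 bounds the initial error. Lemma 3 gives the curvature and bias of the expected score, and Proposition B.1 controls its sampling error.

*Proof of Theorem 1.* Work on the events of Lemmas 1 and 2, which hold together with probability at least $1-\beta/2$. There is a constant $R_0$ such that $\|\phi^{(0)}-\phi^*\|\le R_0$ on these events. Take $\kappa_-,\kappa_+,h_*$ from Lemma 3 and set

$$c_1=\frac1{\kappa_+},\qquad c_2=\frac{\kappa_-}{3\kappa_+},\qquad j_0=\lceil c_2^{-2}\rceil,\qquad j=j_0+r+2.$$

We choose $c_3\le h_*^2/R_0$, then $C_*\ge1$, and finally the upper bound $c$ on $\varrho$. The last choice ensures that $K\ge1$ and that the lemmas apply with this $j$.

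Let $\delta_k=\phi^{(k)}-\phi^*$. We show inductively that

$$\|\delta_k\|_0\le js,\qquad\|\delta_k\|\le R_k.\tag{8}$$

This holds for $k=0$. Suppose it holds for $k-1$, and put $i=K-k+1$. By Lemma 3,

$$S_k=b-Q\delta_{k-1}+\xi,\qquad \|b\|_{(js)}\le C(\varrho+c_3R_{k-1}),$$

where $\xi$ is the deviation of $S_k$ from its expectation with all estimated quantities held fixed.

To bound $\xi$, use Lemma 1 to write the argument of $\psi$ as $\varepsilon_t/h_k-a'\nu_t$, where

$$a=\frac{(0,w',0')'+\Gamma\delta_{k-1}}{h_k}.$$

We have $\|w\|^2\le C\varrho\le CR_{k-1}$ and, by (12), $\|\Gamma\delta_{k-1}\|^2\le4R_0R_{k-1}$. Hence $\|a\|\le C/\sqrt{c_3}$. The columns of $\Gamma$ have norm at most 2. Set these vectors to zero if any preceding event fails. They are then bounded and determined before the gap preceding block $k$, so Proposition B.1 applies. Outside an event of probability $\beta/(4i^2)$, it gives

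$$\|\xi\|_{(js)}\le C(c_3)\sqrt{\frac{s\log\{4i^2ep/(s\beta)\}}{n_k}}\le C(c_3)\,i^2\varrho .$$

Now $R_{k-1}\ge C_*\varrho(1-c_2)^{-i}$, and $\sup_i i^2(1-c_2)^i<\infty$. Taking $c_3$ small and then $C_*$ large yields $c_1\|b+\xi\|_{(js)}\le c_2R_{k-1}$.

The error before thresholding is

$$z=\phi^{(k-1)}+c_1S_k-\phi^*=(I-c_1Q)\delta_{k-1}+c_1(b+\xi).$$

Apply the eigenvalue bounds of Lemma 3 to the union of the support of $\delta_{k-1}$ and any $js$ coordinates. This gives

$$\|z\|_{(js)}\le(1-3c_2)R_{k-1}+c_2R_{k-1}=(1-2c_2)R_{k-1}.$$

Since $\sqrt{j_0s}\,\lambda_k\ge R_{k-1}$, fewer than $j_0s$ entries of $z$ exceed $\lambda_k$ in absolute value. Hence $\|\delta_k\|_0\le j_0s+s+r+1\le js$. Thresholding can increase the absolute error only on the support of $\theta_0$, and by at most $\lambda_k$ per coordinate. Therefore

$$\|\delta_k\|\le\|z\|_{(js)}+\sqrt s\,\lambda_k\le(1-c_2)R_{k-1}=R_k,$$

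which proves (8).

The additional failure probabilities sum to less than $\beta/2$. The theorem follows from $R_K<C_*\varrho/(1-c_2)$ and Lemma 1(i). □

*Proof of Theorem 2.* Lemmas 4 and 6 give the two terms of $\underline\varrho_0$ over $\mathcal P_0$, and hence over $\mathcal P$. Lemma 5 gives the additional term over $\mathcal P$. In each class, use the lemma corresponding to the largest term. □

## 4 Conclusion

Latent factors add two costs to sparse quantile regression. Heteroskedasticity in unobserved directions limits identification at order $\sqrt{s/p^\alpha}$, and unknown loadings contribute order $sp^{1-2\alpha}/T$. The upper and lower bounds agree up to constants throughout the range studied by Wang (2025), and for every $\alpha>1/2$.

Some questions remain open. The bounds differ by a factor $\ell\log T$ in the loading term, and by $\log T$ in the term $s/p^\alpha$ under A.9. The tuning uses $s$, $\alpha$ and the constants in the assumptions, so an adaptive version would be useful. Our upper bound concerns the estimator of Section 2.2; we have not determined the exact rate of principal components followed by unsmoothed quantile regression.

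## A Proofs

We use the covariance inequality of Davydov (1968). If $U$ and $V$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha_*$, then

$$|\operatorname{Cov}(U,V)|\le C\alpha_*^{1/2}\|U\|_{L_4}\|V\|_{L_4}.\tag{9}$$

The symbol $\overline{\mathbb E}$ denotes expectation over an independent copy of $(\varepsilon_t,\nu_t)$, with all estimated quantities held fixed.

### A.1 Proof of Proposition 1

*Step 1: Matrix bounds.* Write $\mathbf X_i=F_iB'+U_i$ for $i=1,2$. Let $v$ range over the transposed rows of $D$ and the normalized columns of $B$. We claim that, with the required probability,

$$\begin{aligned}
\|F_i'F_i/m-I_r\|&\le C\sqrt{L/m},&\qquad \|U_iv\|&\le C\sqrt m,\\
\|U_i\|&\le C(\sqrt m+\sqrt p),&\qquad \|U_1U_2'\|&\le C(m+\sqrt{mp}).
\end{aligned}\tag{10}$$

Note that A.6 implies $L=o(m)$. Let $q$ be an even integer of order $L$, with a sufficiently large constant.

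First suppose that the sampled dates are independent. If a $k_1\times k_2$ matrix has independent centered rows that are sub-Gaussian with parameter $a$, then the $L_q$ norm of its spectral norm is at most $Ca(\sqrt{k_1}+\sqrt{k_2}+\sqrt q)$. This follows from a union bound over nets of the two unit spheres (Vershynin, 2018, Section 4.4). Apply it to $U_iv$, to $U_i$, and, conditionally on $U_2$, to $U_1U_2'$. Apply Bernstein's inequality entrywise to $F_i'F_i/m-I_r$. Each matrix $Z$ in (10) then satisfies $\mathbb E\|Z\|^q\le z^q$, where $z$ is its stated bound.

Now return to mixing data. The quantity $\operatorname{tr}\{(ZZ')^{q/2}\}$ is a polynomial of degree at most $2q$ in the sampled coordinates. Its absolute coefficients sum to at most $(pT)^{Cq}$. In each monomial, group the factors by date. Distinct dates are at least $\ell$ apart. Successive applications of (9), Hölder's inequality and A.2 show that the expectation of the monomial differs from its value under independence by at most

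$$Cq\,e^{-cL^3}(C\sqrt q)^{2q}.$$

Summing over monomials gives

$$\mathbb E\|Z\|^q\le\mathbb E\operatorname{tr}\{(ZZ')^{q/2}\}\le Tz^q+e^{CL^2-cL^3}\le2Tz^q.$$

Thus $\mathbb P(\|Z\|>ez)\le2Te^{-q}$. A union bound over the $O(d)$ matrices proves (10).

*Step 2: The projection.* By (10),

$$\|\mathbf X_1\mathbf X_2'-F_1B'BF_2'\|\le C(m\sqrt\Lambda+\sqrt{mp})\le Cm\Lambda\sigma.$$

The $r$-th singular value of $F_1B'BF_2'$ is at least $cm\Lambda$. For small $\sigma$, Weyl's inequality gives a lower bound of the same order for $V'\mathbf X_1\mathbf X_2'$, and then for $V'F_1B'BF_2'$. Since $\|B'BF_2'\|\le C\Lambda\sqrt m$, all singular values of $G=F_1'V/\sqrt m$ lie in $[c,C]$.

Write $W=BG+E$ with $E=U_1'V/\sqrt m$. By (10) and $\|V\|=1$,

$$\|E\|\le C(1+\sqrt{p/m}),\qquad \|B'E\|\le C\sqrt\Lambda,\qquad \|DE\|_{(s)}\le C\sqrt s.$$

Small $\sigma$ forces $\Lambda$ to be large. Hence $B'W=B'BG+B'E$ is invertible, with $\|(B'W)^{-1}\|\le C/\Lambda$. Both claims follow from $\Omega=(BG+E)(B'W)^{-1}$. □

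### A.2 Auxiliary Lemmas for Proof of Theorem 1

The conditions of Theorem 1 are in force. Note that $s\sigma^2\le\varrho$.

**Lemma 1 (Generated Regressors).** *With probability at least $1-\beta/4$, there are $\Gamma\in\mathbb R^{d\times d}$, $w\in\mathbb R^p$ and $\phi^*=(\mu_0,\theta_0',\gamma^{*\prime})'$ such that, for all $t$,*

$$\widehat\nu_t=\Gamma'\nu_t,\qquad Y_t-\widehat\nu_t'\phi^*=\varepsilon_t-w'u_t.$$

*These objects and the event are determined by the end of block 0, and the following hold.*

*(i) $\|H'H-I_r\|+\|\phi^*-\widetilde\phi\|+\|w\|^2+\|Aw\|_{(s)}\le C\varrho$.*

*(ii) If $x$ is $js$-sparse and $x^\circ=(x_\mu,x_\theta,H'x_\gamma)$, then $\|\Gamma x-x^\circ\|\le C\sqrt{j\varrho}\,\|x\|$.*

*Proof.* Apply Proposition 1 with $D$ formed by stacking $A/M^2$ and $\Sigma_u/M^2$. On its event,

$$\|\Omega\|\le C\sigma,\qquad \|A\Omega\|_{(s)}+\|\Sigma_u\Omega\|_{(s)}\le\frac{C(\chi+\sqrt s)}\Lambda\le\frac{C\varrho}{\sqrt s}.\tag{11}$$

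Define $\bar f_t=f_t+\Omega'u_t$ and $\bar u_t=u_t-B\Omega'u_t$, so that $X_t=B\bar f_t+\bar u_t$. Then

$$\overline{\mathbb E}\bar f_t\bar f_t'=I_r+\Omega'\Sigma_u\Omega,\qquad \overline{\mathbb E}\bar u_t\bar f_t'=\Sigma_u\Omega-B\Omega'\Sigma_u\Omega.$$

Each coordinate of $\bar f_t$ and $\bar u_t$ is a linear form in $\nu_t$ whose coefficient vector has norm at most $C$. Set these vectors to zero outside the event of Proposition 1, and apply Proposition B.1 once for each coordinate of $\bar f_t$. Using (11) and $\|B\|_{(s)}\le C\sqrt s$, we obtain, with additional failure probability $\beta/8$,

$$\|\bar S-I_r\|+\|\Delta\|_{(s)}\le C\varrho,\qquad\text{where }\ \bar S=\mathbb E_0[\bar f_t\bar f_t'],\quad \Delta=\mathbb E_0[\bar u_t\bar f_t']\bar S^{-1}.$$

In particular $\widehat S$ is invertible. Step 2 of the estimator gives

$$\widehat f_t=H\bar f_t,\qquad H'H=\bar S^{-1},\qquad \widehat u_t=\bar u_t-\Delta\bar f_t.$$

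Hence $\widehat\nu_t'x=\nu_t'\Gamma x$, where

$$\Gamma x=\big(x_\mu,\ x_\theta+\Omega(y-B'x_\theta),\ y\big),\qquad y=H'x_\gamma-\Delta'x_\theta.$$

For $js$-sparse $x$, we have $\|\Delta'x_\theta\|\le C\sqrt j\varrho\|x\|$ and $\|B'x_\theta\|\le C\sqrt{js}\|x\|$. Together with $\sqrt s\|\Omega\|\le C\sqrt\varrho$, these prove (ii).

Finally, set

$$\gamma^*=(H')^{-1}(\gamma_0+\Delta'\theta_0),\qquad w=\Omega(\gamma_0-B'\theta_0).$$

Then $\Gamma\phi^*=\phi_0+(0,w',0')'$, which gives the residual identity. Also,

$$\gamma^*-H\gamma_0=(H')^{-1}\{(I_r-H'H)\gamma_0+\Delta'\theta_0\}$$

has norm at most $C\varrho$. The bounds on $w$ follow from (11) and $\|\gamma_0-B'\theta_0\|\le C\sqrt s$. □

For each fixed $j$, Lemma 1 implies that when $\varrho\le c(j)$,

$$\|x\|/2\le\|\Gamma x\|\le2\|x\|\qquad\text{for all $2js$-sparse }x.\tag{12}$$

Put $a_0=1/(6M^2)$. By A.7, $g_t\ge1/(2M)$ on $[-3a_0,3a_0]$.

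**Lemma 2 (Initial Value).** *With probability at least $1-\beta/4$, $|\mu^{(0)}-\mu_0|\le C$.*

*Proof.* By A.2 and A.8, we can choose $C$ so that $\mathbb P(|u_t'\theta_0+f_t'\gamma_0|>C-a_0)\le a_0/(4M)$. The lower bound on $g_t$ then gives

$$\mathbb P(Y_t\le\mu_0+C)\ge\tau+\frac{a_0}{4M},\qquad \mathbb P(Y_t\le\mu_0-C)\le\tau-\frac{a_0}{4M}.$$

Apply Lemma B.1 with $q$ of order $\log T$ and Markov's inequality. With the required probability, the corresponding frequencies on block 0 lie strictly on opposite sides of $\tau$. □

**Lemma 3 (Curvature and Bias).** *Given $R_0$, there are positive constants $h_*$ and $\kappa_-\le\kappa_+$ with the following property. Let $j\ge1$, $\varrho\le c(j)$ and $0<h\le h_*$. On the event of Lemma 1, for every $js$-sparse $\delta$ with $\|\delta\|\le R_0$,*

$$\overline{\mathbb E}\left[\psi\left(\frac{Y_t-\widehat\nu_t'(\phi^*+\delta)}h\right)\widehat\nu_t\right]=b-Q\delta,\qquad \|b\|_{(js)}\le C(j)(\varrho+h^2).$$

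*Here $Q$, which may depend on $\delta$, is symmetric. Its principal submatrices of order at most $2js$ have eigenvalues in $[\kappa_-,\kappa_+]$. The constants $h_*,\kappa_-,\kappa_+$ do not depend on $j$.*

*Proof.* Let $F_t(a)=\mathbb P(\varepsilon_t+h\zeta\le a\mid\nu_t)$, with $\zeta$ independent of the data. The expected score equals

$$\Gamma'\overline{\mathbb E}[\{\tau-F_t(w'u_t+\nu_t'\Gamma\delta)\}\nu_t].$$

It has the stated form with

$$b=\Gamma'\overline{\mathbb E}[\{\tau-F_t(w'u_t)\}\nu_t],\qquad Q=\Gamma'\overline{\mathbb E}[\omega_t\nu_t\nu_t']\Gamma,\qquad \omega_t=\int_0^1F_t'(w'u_t+z\nu_t'\Gamma\delta)\,dz.$$

*Bias.* Since $\zeta$ has mean zero and finite variance, A.7 gives

$$|F_t(a)-\tau-g_t(0)a|\le C(a^2+h^2).$$

By A.2, $b=\Gamma'(-Aw+e)$ with $\|e\|\le C(\|w\|^2+h^2)$. For a $js$-sparse unit vector $x$, the vector $x^\circ$ is $(j+r)s$-sparse. Lemma 1 and (12) yield

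$$|x'b|\le|x^{\circ\prime}Aw|+\|\Gamma x-x^\circ\|\,\|A\|\,\|w\|+2\|e\|\le C(j)(\varrho+h^2).$$

*Curvature.* Choose $h_*$ with $\mathbb P(h_*|\zeta|\le a_0)\ge1/2$. Then $F_t'\ge1/(4M)$ on $[-2a_0,2a_0]$. For a constant $C'\ge a_0$, let

$$\mathcal A=\{|w'u_t|\le a_0,\ |\nu_t'\Gamma\delta|\le C'\}.$$

We have $0\le\omega_t\le M$ everywhere, and $\omega_t\ge a_0/(4MC')$ on $\mathcal A$. Chebyshev's inequality and (12) give $\overline{\mathbb E}1_{\mathcal A^c}\le C\varrho+CR_0^2/C'^2$. For large $C'$ and small $\varrho$, every unit vector $y$ therefore satisfies

$$\overline{\mathbb E}[1_{\mathcal A}(y'\nu_t)^2]\ge\frac1M-4M^2(\overline{\mathbb E}1_{\mathcal A^c})^{1/2}\ge\frac1{2M}.$$

By (12), we may take $\kappa_-=a_0/(32M^2C')$ and $\kappa_+=4M^2$. □

### A.3 Auxiliary Lemmas for Proof of Theorem 2

Let $\mathsf n$ and $\Phi$ be the standard normal density and distribution function, and put $x_\tau=\Phi^{-1}(\tau)$. All models below are independent over time.

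**The design.** Let $u_{1t}$ be uniform on $\{-1,1\}$. Let all other coordinates of $(u_t,f_t)$ be standard normal, with all coordinates independent. Put $p_1=\lfloor p/(r+2)\rfloor$, and choose disjoint sets $G_0,\dots,G_r\subset\{2,\dots,p\}$ of size $p_1$.

For a number $0<N\le\Lambda$ specified below, define

$$k=(s-1)\wedge\left\lfloor\frac N{2r+4}\right\rfloor,\qquad \varphi=1+\sqrt k.$$

Then $k\le p_1\wedge(\Lambda/2)$, and

$$c\left(1\wedge\frac sN\right)\le\frac{\varphi^2}{1+N}\le2.\tag{13}$$

Choose $S\subset G_0$ of size $k$. The first factor has loadings one on $S$ and a loading vector $b$ on $G_1$. For $i\ge2$, factor $i$ has loadings $\sqrt{\Lambda/p_1}$ on $G_i$. All other loadings vanish, so $X_{1t}=u_{1t}$. Unless stated otherwise, every entry of $b$ equals $\sqrt{(\Lambda-k)/p_1}$, which gives $B'B=\Lambda I_r$.

**The response.** Let $\theta^\circ$ equal $-k^{-1/2}$ on $S$ and zero elsewhere, with $\theta^\circ=0$ if $k=0$. Set

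$$Y_t=u_t'\theta^\circ+f_{1t}+e_t=X_t'\theta^\circ+\varphi f_{1t}+e_t.\tag{14}$$

In the *baseline model*, $e_t$ is independent standard normal, so $(\mu_0,\theta_0)=(x_\tau,\theta^\circ)$. An *alternative model* changes the conditional law of $e_t$ only when $X_{1t}=1$, moving its $\tau$-quantile to $x_\tau+\delta$. This adds $\delta(1+u_{1t})/2$ to the conditional quantile. Thus $\mu_0$ and $\theta_{01}$ both increase by $\delta/2$, and $\theta_0$ remains $s$-sparse.

**Lemma 4 (Sampling Error).** *For every estimator, some model in $\mathcal P_0$ gives an error of at least $c\{1\wedge\sqrt{s\log(ep/s)/T}\}$ with probability at least $1/3$.*

*Proof.* Use the design above with $N=\Lambda$, and let $Y_t=u_t'\theta+e_t$ with independent standard normal errors. Reveal $(u_t,f_t)$ to the estimator. Put $s_1=s\wedge\lfloor p/4\rfloor$.

There is a set of binary vectors with $s_1$ nonzero entries, pairwise Hamming distances at least $s_1/2$, and log-cardinality at least $cs_1\log(ep/s_1)$ (Massart, 2007, Lemma 4.10). Let $\theta$ range over these vectors multiplied by $a$, where

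$$a^2=c'\min\{1/s_1,\ \log(ep/s_1)/T\}.$$

The resulting models belong to $\mathcal P_0$. Their coefficients are at least $a\sqrt{s_1/2}$ apart, and their pairwise Kullback–Leibler divergences are at most $Ts_1a^2$. For small $c'$ and large $p$, Fano's inequality gives the claim. □

**Lemma 5 (Observational Equivalence).** *Two models in $\mathcal P$ have the same loadings and the same distribution of the observed process, while their values of $\mu_0$ and of $\theta_{01}$ differ by at least $c(1\wedge\sqrt{s/\Lambda})$. Consequently, every estimator of $\theta_0$ errs by at least half this amount with probability at least $1/2$ under one of them.*

*Proof.* Take $N=\Lambda$. Gaussian conditioning shows that

$$Z_t=\sqrt{1+\Lambda}\,\{f_{1t}-\mathbb E(f_{1t}\mid X_t)\}$$

is standard normal and independent of $X_t$. It is also a function of $\nu_t$. By (14), $Y_t$ is a fixed function of $X_t$ plus $\varsigma Z_t+e_t$, where $\varsigma=\varphi/\sqrt{1+\Lambda}\le\sqrt2$.

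Let $G(x)=xe^{-x^2}$, and define

$$D(x,z)=\sin(z)G(x)+e^{-1/2}\operatorname{Im}G(x+\mathrm i\varsigma).$$

Since $\mathsf n(z)e^{\mathrm iz}=e^{-1/2}\mathsf n(z-\mathrm i)$, shifting the contour of integration gives

$$\mathbb E[e^{\mathrm iZ_t}G(y-\varsigma Z_t)]=e^{-1/2}\,\mathbb EG(y-\varsigma Z_t-\mathrm i\varsigma).$$

Taking imaginary parts proves the first identity below, and substitution proves the second:

$$\mathbb ED(y-\varsigma Z_t,Z_t)=0\ \text{ for all }y,\qquad D(0,z)=\varsigma e^{\varsigma^2-1/2}\ \text{ for all }z.\tag{15}$$

For a small constant $c_0>0$, let $x_1=\Phi^{-1}(\tau+c_0\varsigma e^{\varsigma^2-1/2})$. In the alternative model, when $X_{1t}=1$, give $e_t$ the conditional distribution function

$$x\longmapsto\Phi(x)-c_0D(x-x_1,Z_t).$$

The function $D$ and its first two derivatives in $x$ are bounded by $C(1+|x|^3)e^{-x^2}$. For small $c_0$, the display is therefore a distribution function whose density lies between $\mathsf n/2$ and $3\mathsf n/2$ and has a bounded derivative. By (15), its $\tau$-quantile is $x_1$ for every value of $Z_t$. Thus the model belongs to $\mathcal P$, with $\delta=x_1-x_\tau\ge c\varsigma$.

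The first identity in (15) gives, under both models,

$$\mathbb P(\varsigma Z_t+e_t\le y\mid X_t)=\mathbb E\Phi(y-\varsigma Z_t).$$

Their observable distributions coincide. The bound on $\delta$ follows from (13). □

**Lemma 6 (Second-Order Error and Unknown Loadings).** *Let $N=\Lambda\wedge(T\Lambda^2/p)$. For every estimator, some model in $\mathcal P_0$ gives an error of at least $c(1\wedge s/N)/\log T$ with probability at least $1/3$.*

*Proof. Step 1: A prior on the loadings.* If $N=\Lambda$, retain the deterministic $b$ and put $v_0=0$. Otherwise $p>T\Lambda$, and we draw $b\sim\mathcal N(0,v_0I_{p_1})$ with $v_0=\Lambda/p_1$. In both cases,

$$v_0\le C/T,\qquad p_1v_0^2\le CN/T.\tag{16}$$

In the random case $p_1\ge cT$. Gaussian tail bounds and A.6 show that $\Lambda/2\le\|b\|^2\le2\Lambda$ and $\max_j|b_j|\le1$ with probability $1-o(1)$. Hence A.4 holds with prior probability $1-o(1)$.

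*Step 2: The alternative.* For a large constant $C'$, put

$$\omega_0=\frac{C'\sqrt{(1+N)\log T}}{\varphi}.$$

By (13), $\omega_0\to\infty$. We can thus choose $\omega\in[\omega_0,2\omega_0]$ with $\omega x_\tau\in2\pi\mathbb Z$. When $X_{1t}=1$, give $e_t$ the density

$$\mathsf n(x)\{1+\omega^{-1}\sin(\omega x)\}.$$

It integrates to one, lies between $\mathsf n/2$ and $3\mathsf n/2$, and has a uniformly bounded derivative. Two integrations by parts show that its distribution function at $x_\tau$ equals

$$\tau-\mathsf n(x_\tau)\omega^{-2}+O(\omega^{-3}).$$

The quantile shift therefore satisfies

$$\delta\asymp\omega^{-2}\ge\frac{c(1\wedge s/N)}{\log T}.\tag{17}$$

Here $g_t(0)$ depends only on $u_{1t}$, and the first row of $B$ is zero. Each row of $AB$ is consequently zero or $\mathbb Eg_t(0)$ times a row of $B$. So both models belong to $\mathcal P_0$ when $b$ is deterministic or satisfies the bounds of Step 1.

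*Step 3: Changing one date.* Let $P^{(t)}$ be the law of the sample, averaged over the prior, when the alternative is used at dates $1,\dots,t$ and the baseline afterwards. To compare $P^{(t)}$ with $P^{(t-1)}$, reveal $f_{1t'}$ for every $t'\ne t$. The augmented data at these other dates have the same law under both measures.

Conditionally on these data, $b\sim\mathcal N(\widehat b,v_1I_{p_1})$, where

$$v_1=\frac{v_0}{1+v_0\sum_{t'\ne t}f_{1t'}^2}\le v_0.$$

In the deterministic case $\widehat b=b$, so $\|\widehat b\|^2\le N$. In the random case, given the revealed factors, $\widehat b\sim\mathcal N(0,(v_0-v_1)I_{p_1})$, and $v_0-v_1\le v_0^2\sum_{t'\ne t}f_{1t'}^2$. Chi-squared tail bounds and (16) then give $\|\widehat b\|^2\le CN$ outside an event of probability $2e^{-cT}$. Condition on data for which this bound holds.

The two laws at date $t$ agree if $X_{1t}=-1$. If $X_{1t}=1$, only the predictors $x$ indexed by $S\cup G_1$ and the residual $y=Y_t-X_t'\theta^\circ$ are relevant. Write $\mathsf n_v$ for the centered normal density with variance $v$. The baseline joint density of $f_{1t}=z$ and $(x,y)$ is

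$$\pi(z;x,y)=\mathsf n(z)\,\mathsf n(y-\varphi z)\prod_{j\in S}\mathsf n(x_j-z)\prod_{j\in G_1}\mathsf n_{1+v_1z^2}(x_j-\widehat b_jz).$$

The alternative and baseline densities of $(x,y)$ differ by

$$\omega^{-1}\operatorname{Im}\int_{\mathbb R}\pi(z;x,y)e^{\mathrm i\omega(y-\varphi z)}\,dz.\tag{18}$$

*Step 4: Bounding the oscillatory integral.* Let $a^2=\log T/(1+N)$. By (16), $\operatorname{Re}(1+v_1z^2)\ge1/2$ on the strip $|\operatorname{Im}z|\le a$. For fixed $(x,y)$, the integrand in (18) is holomorphic on this strip and has Gaussian decay. We may therefore move the contour to $\mathbb R-\mathrm ia$, where the exponential has modulus $e^{-\omega\varphi a}$.

Completing the square shows that, for complex $\mu$ and $v$ with $\operatorname{Re}v>0$,

$$\int_{\mathbb R}|\mathsf n_v(x-\mu)|\,dx=\left(\frac{|v|}{\operatorname{Re}v}\right)^{1/2}\exp\left\{\frac{(\operatorname{Im}\mu)^2}{2\operatorname{Re}v}\right\}.$$

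For real $z$ and $v=1+v_1(z-\mathrm ia)^2$, we have $|\operatorname{Im}v|/\operatorname{Re}v\le4v_0a|z|$. Hence

$$(|v|/\operatorname{Re}v)^{p_1/2}\le\exp(4p_1v_0^2a^2z^2).$$

Integrating over $(x,y)$, the $L_1$ norm of (18) is at most

$$\exp\left\{-\omega\varphi a+a^2(1+\varphi^2+k+\|\widehat b\|^2)\right\}\int_{\mathbb R}\mathsf n(z)e^{4p_1v_0^2a^2z^2}\,dz.$$

By (16), $p_1v_0^2a^2\le C\log T/T$, so the integral is at most 2. The exponent is at most $(C-C')\log T$, where $C$ does not depend on $C'$. For large $C'$, the whole expression is at most $2T^{-2}$.

*Step 5: Conclusion.* Summing over dates, the total variation distance between $P^{(0)}$ and $P^{(T)}$ is at most $2/T+2Te^{-cT}$. The two values of $\theta_0$ do not depend on $b$ and are $\delta/2$ apart. Every estimator thus has error at least $\delta/4$ with probability at least $1/2-o(1)$ under one of the two mixtures. The prior mass outside $\mathcal P_0$ is $o(1)$, so (17) proves the lemma. □

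## B Useful Results

Assumptions A.1–A.3 and A.6 are in force. Constants may also depend on the constant $C_1\ge1$ in each statement.

**Lemma B.1 (Moments of Averages).** *Let $Z_t$ be a fixed centered function of $(\varepsilon_t,\nu_t)$ with $\|Z_t\|_{L_k}\le C_1k$ for all $k\ge1$. For $\sqrt T\le n\le T$ and $2\le q\le C_1L$,*

$$\left\|\frac1n\sum_{t=1}^nZ_t\right\|_{L_q}\le C\sqrt{q/n}.$$

*Proof.* For a centered sequence with subexponential tails and the mixing rate in A.3, Theorem 1 of Merlevède, Peligrad, and Rio (2011) implies

$$\mathbb P\left(\left|\sum_{t=1}^nZ_t\right|\ge x\right)\le ne^{-x^\iota/C}+2e^{-x^2/(Cn)},\qquad x\ge C.$$

The variance parameter in that theorem is bounded by (9). Integrating the tail bounds the $L_q$ norm of the sum by $C\sqrt{nq}+C(q+\log n)^{1/\iota}$. By A.6, the second term is at most $CT^{1/10}\le C\sqrt n$. □

**Lemma B.2 (Polynomials at Random Arguments).** *Let two $\sigma$-fields have strong mixing coefficient $\alpha_*$. Suppose $z$ is measurable with respect to the first and takes values in a set $\mathcal Z$ of vectors with entries bounded by $C_1$. Let $P(x)=\sum_i\xi_ix^{\kappa_i}$ be a polynomial of degree at most $J$ whose coefficients are measurable with respect to the second. Then, for even $q$,*

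$$\|P(z)\|_{L_q}\le\sup_{x\in\mathcal Z}\|P(x)\|_{L_q}+C\alpha_*^{1/(2q)}C_1^J\sum_i\|\xi_i\|_{L_{4q}}.$$

*Proof.* Expand $P(z)^q$. In each term, apply (9) to the monomial in $z$ and the product of the coefficients. The products of their expectations sum to the integral of $\mathbb EP(x)^q$ against the law of $z$. By Hölder's inequality, the covariances sum in absolute value to at most

$$C\alpha_*^{1/2}\Big(C_1^J\sum_i\|\xi_i\|_{L_{4q}}\Big)^q.$$

Take $q$-th roots. □

**Proposition B.1 (Averages with Estimated Coefficients).** *Consider a block of $n\in[\sqrt T,T]$ consecutive dates. Let $a,v_1,\dots,v_d\in\mathbb R^d$ have norms at most $C_1$ and be determined at least $\sqrt T$ dates before the block. Let $\Psi_t(x)$ be either $x$ or $\psi(\varepsilon_t/h-x)$, where $h>0$ is nonrandom. Summing over the block, define*

$$\xi_j=\frac1n\sum_t\Psi_t(a'\nu_t)v_j'\nu_t-\overline{\mathbb E}[\Psi_t(a'\nu_t)v_j'\nu_t].$$

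*For $T^{-\eta-1}\le\beta'\le1/2$, with probability at least $1-\beta'$,*

$$\|\xi\|_{(s)}\le C\sqrt{\frac{s\log\{ep/(s\beta')\}}n}.$$

*Proof.* Let $q$ be the smallest even integer not less than $2+\log\{d/(s\beta')\}$, so that $q\le CL$. It suffices to prove

$$\max_j\|\xi_j\|_{L_q}\le C\sqrt{q/n}.\tag{19}$$

Indeed, $\|\xi\|_{(s)}^q\le s^{q/2-1}\sum_j|\xi_j|^q$. Markov's inequality and (19) then give

$$\mathbb P\big(\|\xi\|_{(s)}>eC\sqrt{sq/n}\big)\le(d/s)e^{-q}\le\beta'.$$

Fix $j$ and write $v=v_j$. For nonrandom $(a,v)$, Lemma B.1 gives (19). By A.3 and A.6, the mixing coefficient across the gap is at most $e^{-cL^5}$. If $\Psi_t(x)=x$, then $\xi_j$ is a quadratic polynomial in $(a,v)$ with $d^2$ coefficients, each of $L_{4q}$ norm at most $Cq$. Lemma B.2 proves (19) in this case.

For the smoothed score, let $\Pi_t$ be the Taylor polynomial of $\Psi_t$ at zero of degree $J-1$. Take $J=\lceil C_2L\rceil$ with $C_2$ large. By (5),

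$$|\Psi_t(x)-\Pi_t(x)|\le|x|^J/J!.$$

Put $k=q(J+1)\le CL^2$. Lemma B.2, applied to linear polynomials, gives

$$\|a'\nu_t\|_{L_k}\vee\|v'\nu_t\|_{L_k}\le C_1M\sqrt k+Ce^{-cL^3}d\sqrt k\le2C_1M\sqrt k.$$

Hölder's inequality and $J!\ge(J/e)^J$ now yield, for sufficiently large $C_2$,

$$\big\|\{\Psi_t(a'\nu_t)-\Pi_t(a'\nu_t)\}v'\nu_t\big\|_{L_q}\le\frac{\{2C_1M\sqrt{q(J+1)}\}^{J+1}}{J!}\le\frac1T.\tag{20}$$

The same bound holds at every nonrandom $(a,v)$ with norms at most $C_1$.

Let $P(a,v)$ be $\xi_j$ with $\Pi_t$ in place of $\Psi_t$. By (20), $\|\xi_j-P(a,v)\|_{L_q}\le2/T$, for both random and nonrandom arguments. In particular, $\|P(a,v)\|_{L_q}\le C\sqrt{q/n}$ uniformly over nonrandom arguments.

The polynomial $P$ has degree at most $J$. It expands into at most $Jd^J$ terms, whose coefficients have $L_{4q}$ norms at most $2(M\sqrt{4qJ})^J$. The additional term in Lemma B.2 is therefore at most $e^{-cL^4+CL^2}\le1/T$. This proves (19) at the random argument and completes the proof. □
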